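# Which Datasets Have Strong Coresets for the F1 Score and the MCC?

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong coresets for the $F_1$ score and the Matthews Correlation Coefficient (MCC) are known to fail on specially constructed datasets. We ask what happens on all other datasets, and find that the two measures behave in opposite ways. For MCC, every dataset in general position is hard. A strong coreset for linear classifiers must contain the whole minority class. If that class has even size and the dimension is at least three, it must contain every point. The parity condition cannot be dropped. In every fixed dimension $d\ge3$ we determine, up to constants, the smallest coreset size that any such dataset allows, including the dependence on additive error. For $F_1$, the size is governed by the Tukey depths of the points, and Gaussian data have strong coresets of polylogarithmic size.

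## 1 Introduction

Binary classifiers are often judged by the $F_1$ score or by MCC, particularly when one class is rare. Both measures are nonlinear functions of the contingency table, so the usual coreset theory for sums of losses does not directly apply to them.

Malaviya, Dasgupta, and Chhaya (2024) began the study of coresets for these measures. For each measure they construct a dataset, in dimension about $\log_2 n$, on which no small weighted subset preserves the scores of all linear classifiers up to relative error. They then show that stratified uniform sampling gives weak coresets, which are accurate on a restricted set of good classifiers.

Their two lower bounds have similar statements and similar proofs. However, a worst-case bound says nothing about the dataset one actually holds. We therefore ask: *which datasets have small strong coresets?* The obstruction for $F_1$ turns out to be absent from the most standard data model, while the obstruction for MCC is universal.

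Let $n$ be the number of points and $k$ the size of the minority class. Our contributions are as follows.

1. On **every** dataset in general position in dimension $d\ge2$, a strong MCC coreset contains the minority class. If $d\ge3$ and $k$ is even, it contains all $n$ points. This holds even if only the sign of MCC is preserved and synthetic points are allowed.
2. For fixed $d\ge3$, we determine the best-case size of an MCC coreset in terms of $n$, $k$, the relative error and the additive error. For strong coresets of fixed accuracy, it is $n$ when $k$ is even and $\Theta(k+\log n)$ when $k$ is odd. In the plane it is $\Theta(k+\log n)$ for both parities.
3. Sampling by inverse Tukey depth gives strong $F_1$ coresets, of polylogarithmic size on Gaussian data. For $d\le3$, fixed accuracy and bounded imbalance, their size is optimal on every dataset up to logarithmic factors.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 proves the lower bounds. Sections 5 and 6 give the constructions for $F_1$ and MCC, and Section 7 concludes.

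## 2 Background

A dataset $D=Y^+\cup Y^-$ consists of $n$ distinct points in $\mathbb R^d$, $d\ge2$, with $k\ge1$ positives and $m\ge1$ negatives. It is in *general position* if any $d+1$ or fewer of its points are affinely independent. This holds almost surely for data drawn from densities. Hidden constants depend only on $d$.

A query $q$ is an open or closed halfspace, namely the region predicted positive. Let $tp$ and $fp$ be its numbers of true and false positives, and put

$$\alpha=\frac{tp}{k},\qquad J=\frac{tp}{k}-\frac{fp}{m},\qquad P'=\frac{tp+fp}{n},\qquad \sigma=\frac{\sqrt{km}}{n}.$$

Then

$$F_1=\frac{2\,tp}{k+tp+fp},\qquad MCC=\frac{\sigma J}{\sqrt{P'(1-P')}}=\sqrt{\frac km}\,\frac{\alpha-P'}{\sqrt{P'(1-P')}}.\tag{1}$$

We set $MCC=0$ when $P'\in\{0,1\}$, which makes it continuous in the counts. Exchanging the labels only negates MCC, so **for MCC we assume $k\le m$**. Differentiating (1) gives

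$$-\frac{\partial\,MCC}{\partial\,fp}=\frac{\sigma}{m}\cdot\frac{\alpha(1-P')+(1-\alpha)P'}{2\,(P'(1-P'))^{3/2}}\ \ge\ \frac{\sigma}{m},\tag{2}$$

since the numerator is at least $P'(1-P')$. For $P'\in[\frac14,\frac34]$, the same expression is at most $5\sigma/m$.

**Definition 2.1 (Coreset).** Let $C\subseteq D$ have positive weights $w_z$, summing to $k$ on the positives and to $m$ on the negatives. A tilde marks a quantity computed from the weighted counts. We call $C$ an *$(\epsilon,\theta)$-coreset* for a measure $M$ if

$$|\widetilde M(q)-M(q)|\le\epsilon|M(q)|+\theta\quad\text{for all }q.$$

It is a *strong $\epsilon$-coreset* if $\theta=0$.

The normalization preserves the class proportions, as in the MCC estimator of Malaviya, Dasgupta, and Chhaya. Theorem 4.2 does not need it.

For a class $Y$ and $p\in Y$, the *Tukey depth* $\mathrm{dep}(p)\ge1$ is the least number of points of $Y$ in a halfspace containing $p$. We write

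$$S(Y)=\sum_{p\in Y}\frac1{\mathrm{dep}(p)}.$$

## 3 Related Work

The closest work is Malaviya, Dasgupta, and Chhaya (2024). Their lower bounds exhibit particular hard instances, as do those for logistic regression (Munteanu et al. 2018). We know of no earlier lower bound for $F_1$ or MCC that applies to every dataset.

Har-Peled and Sharir (2011) study relative approximations of range counts above a cutoff. Tao and Wang (2019) bound the size of such summaries by a data-dependent disagreement coefficient, and prove a lower bound on constructed point sets.

Our $F_1$ upper bound applies sensitivity sampling (Langberg and Schulman 2010; Feldman and Langberg 2011) to each class, with the standard analysis presented by Bachem, Lucic, and Krause (2017). The converse adapts the comparison between shallow points and random convex hulls due to Bárány and Larman (1988) and Bárány et al. (2020).

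Our MCC lower bounds use two classical tools: rotating a line, as in the study of balanced lines (Pach and Pinchasi 2001), and the Borsuk–Ulam proof of the ham sandwich theorem (Matoušek 2003). What is new is their consequence for coresets, together with the construction showing that the resulting bounds are tight.

## 4 Lower Bounds

### 4.1 Lower bound for strong $F_1$ coresets

**Theorem 4.1.** *Let $D$ be any dataset and $\rho=n/k$. If $D$ has a strong $\frac12$-coreset for $F_1$ of size $s$, then*

$$S(Y^+)=O\big(\rho^2\,s^{\lfloor d/2\rfloor}\log s\,\log 2k\big).$$

*Proof.* We have $tp/n\le F_1\le2\,tp/k$, and likewise on the coreset. Hence every query satisfies

$$\widetilde{tp}\le3\rho\,tp,\qquad tp\le4\rho\,\widetilde{tp}.$$

Fix $j\ge1$, let $n_j$ be the number of positives of depth at most $j$, and put $x=6\rho j$. Form a random set $R$ by including each positive $z$ of the coreset independently with probability $\min(1,w_z/x)$.

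A positive $p$ of depth at most $j$ lies in a halfspace with $\widetilde{tp}\le x/2$. That halfspace misses $R$ with probability at least $1/2$, in which case $p\notin\mathrm{conv}\,R$.

A halfspace with $\widetilde{tp}\ge\lambda x$ misses $R$ with probability at most $e^{-\lambda}$. Halfspaces cut out at most $(s+1)^{d+1}$ subsets of the coreset. Taking $\lambda=\ln(4(s+1)^{d+1})$, with probability at least $3/4$ every halfspace missing $R$ has $tp\le4\rho\lambda x$.

Some $R$ therefore has this last property and leaves at least $n_j/4$ positives outside its hull. By McMullen's upper bound theorem, a polytope of dimension at most $d$ with at most $s$ vertices has $O(s^{\lfloor d/2\rfloor})$ facets. So the complement of $\mathrm{conv}\,R$ is covered by $O(s^{\lfloor d/2\rfloor})$ halfspaces missing $R$, and

$$n_j=O\big(j\rho^2s^{\lfloor d/2\rfloor}\log s\big).$$

Finally, $S(Y^+)\le\sum_j2n_j/j$, where $j$ runs over the powers of two up to $2k$. ∎

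### 4.2 Lower bound for strong MCC coresets

Signs below take values in $\{-,0,+\}$.

**Theorem 4.2.** *Let $D$ be in general position. Let $C\subset\mathbb R^d$ be a finite set such that the predictions of a query on $C$ determine the sign of its MCC on $D$. Then:*

*(a) $C\supseteq Y^+$, and $C\supseteq D$ if $k=m$;*

*(b) $C\supseteq D$ if $d\ge3$ and $k$ is even.*

*In particular, this applies to every strong $\epsilon$-coreset for MCC with $\epsilon<1$.*

*Proof.* Consider a hyperplane containing $z\in D$ and no other data point. Let $q$ be one of its open sides and $q'$ the closure of $q$. Call $z$ *pivotal* if the hyperplane can be chosen so that $J(q)$ and $J(q')$ have different signs.

Every pivotal point belongs to $C$. Otherwise, a slight tilt about $z$ makes the hyperplane avoid $C$. Then $q$ and $q'$ agree on $C$, although their MCC values have different signs.

(a) Let $z\in Y^+$. Project generically to the plane, so that no three data points are collinear. Rotate an oriented line about $z$ through a half turn. At positions containing no other data point, put $\phi=J(q)+\frac1{2k}$, where $q$ is the open left side.

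The $J$-values of the two open sides sum to $-1/k$, so the half turn takes $\phi$ to $-\phi$. Points change sides one at a time, and each changes $\phi$ by at most $1/k$. Some position therefore has $|\phi|\le\frac1{2k}$. There,

$$J(q)\le0\le J(q')=J(q)+1/k,$$

so $z$ is pivotal. If $k=m$, the same argument applies with the labels exchanged.

(b) We show that for $d\ge3$, $m\ge2$, any $k$, and any $z\in Y^-$, the hyperplane can be chosen so that

$$tp(q)=\lfloor k/2\rfloor,\qquad fp(q)=\lfloor(m-1)/2\rfloor.\tag{3}$$

Project generically to $\mathbb R^3$, preserving general position, and move $z$ to the origin. Map a unit vector $u$ to the medians of $\langle u,\cdot\rangle$ on $Y^+$ and on $Y^-\setminus\{z\}$. For a set of even size, the median is the mean of the two middle values.

This is a continuous odd map from the $2$-sphere to $\mathbb R^2$, so it has a zero $u$ by the Borsuk–Ulam theorem. Each open side of $u^\perp$ contains at most half of each of the two sets. Besides $z$, the plane contains at most two data points, and these are linearly independent. A slight tilt about $z$ sends them to any prescribed sides, which gives (3).

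If $k$ is even, (3) gives $J(q)>0\ge J(q')$. Hence every negative is pivotal. ∎

The theorem applies equally to Cohen's $\kappa$ and to Youden's index $J$, since both have the sign of MCC.

### 4.3 Lower bound for MCC coresets with additive error

The obstruction persists in a quantitative form when additive error is allowed. For $0<\epsilon\le\frac14$ and $0\le\theta\le\sqrt{k/n}$, define

$$\tau=\theta\sqrt{n/k},\qquad U=\min(n,1/\tau),\qquad L=\frac{\ln(1+\epsilon U)}{\epsilon}\le U,\tag{4}$$

where $1/0=\infty$.

**Theorem 4.3.** *Let $D$ be in general position with $n\ge6$, and let $C$ be an $(\epsilon,\theta)$-coreset for MCC.*

*(a) If $d\ge3$ and $k$ is even, then $|C|=\Omega(U)$.*

*(b) If $d\ge3$ and $k$ is odd, then $|C|=\Omega(L+\min(U,k/\epsilon))$. If also $\theta=0$ and $\epsilon\le k/(7m)$, then $C=D$.*

*(c) If $d=2$, $\theta=0$ and $\epsilon$ is fixed, then $|C|=\Omega(k+\log n)$.*

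*Proof.* **No negative can be heavy.** Let $d\ge3$ and $z\in Y^-$, and take $q,q'$ from (3). Put $\chi=1$ for odd $k$ and $\chi=0$ for even $k$. Both queries have $P'\in[\frac14,\frac34]$, so both satisfy

$$|MCC|\le\frac{4\sigma}{\sqrt3}\Big(\frac1m+\frac{\chi}{2k}\Big).\tag{5}$$

By (2), their true scores differ by between $\sigma/m$ and $5\sigma/m$. If $z\in C$, then (2) also shows that their coreset scores differ by at least $\sigma w_z/m$. The coreset guarantee, (5), and $\theta/\sigma\le\sqrt2\,\tau$ now give

$$\frac{w_z}{m}\le\frac7m+3\tau+\frac{3\chi\epsilon}{k}.$$

The weights of the negatives sum to $m\ge n/2$. This proves (a), and gives $|C|=\Omega(\min(U,k/\epsilon))$ in (b).

If $z\notin C$, the two coreset scores are equal. For $\theta=0$, (5) then forces $1/m<7\epsilon/k$. Together with Theorem 4.2(a), this proves the last claim of (b).

**The logarithmic term.** We show that for every $d\ge2$,

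$$L=O(|C|+k/\epsilon).\tag{6}$$

We may assume $\epsilon U\ge1$. Order the data by a generic linear function, and let $q_s$ be a halfspace containing exactly the first $s$ points. Put $s_0=n/(\epsilon U)$, so that $s_0\ge1/\epsilon$ and $s_0\ge n\tau^2/\epsilon^2$.

Let $s_0\le s\le n/(2k)$. Either $\alpha=0$ or $\alpha\ge1/k\ge2P'$, so (1) gives

$$|MCC(q_s)|\ge\sqrt{k/n}\,\sqrt{s/n}\ge\theta/\epsilon.$$

Thus the coreset has relative error at most $2\epsilon$ on $q_s$.

Suppose that $s<s'$ lie in this range and that positions $s+1,\dots,s'$ contain no point of $C\cup Y^+$. Then $\alpha$ is constant between the two queries. If $\alpha=0$, then $|MCC|/\sqrt{P'}$ increases with $P'$. If $\alpha>0$, then $MCC\cdot\sqrt{P'}$ is positive and decreases with $P'$. In either case the true scores differ by a factor of at least $\sqrt{s'/s}$. The coreset scores are equal, so

$$\frac{s'}s\le\Big(\frac{1+2\epsilon}{1-2\epsilon}\Big)^2\le e^{9\epsilon}.$$

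Since $s_0\ge1/\epsilon$, the extreme integers in any interval $[y,e^{12\epsilon}y)\subseteq[s_0,n/(2k)]$ have ratio greater than $e^{9\epsilon}$. Each such interval therefore contains the position of a point of $C\cup Y^+$. Hence

$$|C|+k\ge\frac1{12\epsilon}\ln\frac{\epsilon U}{2k}-1,$$

which implies (6).

In (b), if $k/\epsilon\le U$, we already have $|C|=\Omega(k/\epsilon)$, and (6) gives $|C|=\Omega(L)$. Otherwise $|C|=\Omega(U)$, and $U\ge L$. Part (c) follows from (6) and $|C|\ge k$. ∎

## 5 Strong coreset for the $F_1$ score

We use the following sampling bound.

**Theorem 5.1** (Li, Long, and Srinivasan 2001). *Let $\mathcal F$ be a family of $[0,1]$-valued functions of pseudo-dimension $d'$ on a finite probability space, and let $\beta,v,\delta\in(0,\frac12]$. An independent sample of size $O\big(\frac1{\beta^2v}(d'\log\frac1v+\log\frac1\delta)\big)$ suffices for the following to hold with probability at least $1-\delta$. For every $f\in\mathcal F$, its mean $a$ and sample mean $b$ satisfy $|a-b|\le\beta(a+b+v)$.*

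**Theorem 5.2.** *Let $D$ be any dataset and $S=S(Y^+)+\min(S(Y^-),n/k)$. For every $\epsilon\in(0,\frac12]$, there is a strong $\epsilon$-coreset for $F_1$ of size $O(\epsilon^{-2}S\log S)$.*

*Proof.* From a class $Y$, draw $t$ points independently, choosing $p$ with probability $1/(S(Y)\,\mathrm{dep}(p))$. Give each draw the weight $S(Y)\,\mathrm{dep}(p)/t$. For every $q$ meeting $Y$, define

$$f_q(p)=\mathbf 1[p\in q]\,\frac{\mathrm{dep}(p)}{|q\cap Y|}\in[0,1].$$

Each $f_q$ has mean $1/S(Y)$. For $y\ge0$, the condition $f_q(p)>y$ says that $p\in q$ and $\mathrm{dep}(p)>y|q\cap Y|$. On $h$ pairs $(p,y)$ this produces at most $(h+1)^{d+2}$ patterns, so the pseudo-dimension is bounded in terms of $d$.

Apply Theorem 5.1 with $v=1/(2S(Y))$ and $\delta=\frac14$. With $t=O(\beta^{-2}S(Y)\log2S(Y))$, the sample estimates every count $|q\cap Y|$ within a factor $1\pm O(\beta)$. This includes $|Y|$, so it remains true after rescaling the weights to sum to $|Y|$.

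Use this sample for $Y^+$, and also for $Y^-$ if $S(Y^-)\le n/k$. Otherwise sample $Y^-$ uniformly, and apply Theorem 5.1 to halfspace indicators with $v=k/(2n)$. In either case, with probability at least $\frac12$, all queries satisfy

$$|\widetilde{tp}-tp|=O(\beta)\,tp,\qquad|\widetilde{fp}-fp|=O(\beta)(fp+k).$$

The numerator and denominator of $F_1$ are thus preserved within $1\pm O(\beta)$. Take $\beta$ to be a small multiple of $\epsilon$. ∎

For bounded $n/k$ and fixed $\epsilon$, Theorems 4.1 and 5.2 show that polylogarithmic strong coresets exist exactly when $S(Y^+)$ is polylogarithmic. If also $d\le3$, the construction is within a factor $O(\log^3n)$ of optimal on each dataset.

**Corollary 5.3.** *Let each class be an independent sample from a nondegenerate Gaussian. With probability at least $0.9$, there is a strong $\epsilon$-coreset for $F_1$ of size $O(\epsilon^{-2}\log^{(d+1)/2}n\,\log\log n)$. If the classes have equal size, then almost surely every strong MCC coreset with $\epsilon<1$ has size $n$.*

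*Proof.* Order a class $Y$ at random. With probability $1/\mathrm{dep}(p)$, the point $p$ comes first in a fixed halfspace attaining its depth. It is then a vertex of the hull of itself and its predecessors. Hence

$$\mathbb E\,S(Y)\le\sum_{j\le|Y|}\frac{V_j}{j},$$

where $V_j$ is the expected number of hull vertices of $j$ independent points. For Gaussians, $V_j=O(\log^{(d-1)/2}2j)$ (Raynaud 1970). Markov's inequality and Theorem 5.2 give the first claim. Theorem 4.2(a) gives the second. ∎

## 6 Smallest coresets for MCC

The bounds of Theorem 4.3 are attained.

**Theorem 6.1.** *For all $d\ge2$ and $1\le k\le m$, there is a dataset in general position with these class sizes that has the following property. For all $\epsilon,\theta$ as in (4), it has an $(\epsilon,\theta)$-coreset for MCC of size $O(U)$. If $k$ is odd or $d=2$, it has one of size $O(L+\min(U,k/\epsilon))$.*

The idea is to place the positives at the centre of a nearly symmetric set of negatives. Any query that splits the positives then has $fp/m$ close to $\frac12$. When $k$ is odd, $tp/k$ differs from $\frac12$ by at least $\frac1{2k}$, so $J$ jumps over zero. The appendix gives the proof.

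Thus, for $d\ge3$, the least coreset size over all datasets in general position is

$$\Theta(U)\ \text{ for even }k,\qquad\Theta\big(L+\min(U,k/\epsilon)\big)\ \text{ for odd }k.$$

For example, at fixed accuracy some datasets with three positives have strong coresets of size $O(\log n)$. No dataset in general position with four positives and at least four negatives can spare a single point.

## 7 Conclusion

Strong coresets for $F_1$ fail only on data with many shallow points, and sampling by depth succeeds otherwise. Strong coresets for MCC fail for a topological reason that applies to every dataset in general position, and for $d\ge3$ we have determined how much compression it leaves possible.

Two questions remain open. For $F_1$ with $d\ge4$, our per-dataset bounds match only up to a polynomial. For MCC in the plane, we have not determined the best-case dependence on $\epsilon$ and $\theta$.

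## Appendix: Proof of Theorem 6.1

If $m<100d$, take any dataset in general position and keep every point. Assume from now on that $m\ge100d$.

**The dataset.** Write $m=2r+g$, with integers $r,g$ satisfying $\frac m{4k}\le g<\frac m{4k}+2$. Choose unit vectors $v_1,\dots,v_r$, any $d$ of which are linearly independent, and none of which is parallel to the first axis. By compactness there is $\eta\in(0,1)$ such that every unit vector $u$ has $|\langle u,v_i\rangle|\ge\eta$ for all but at most $d-1$ indices. Put $R=4/\eta$.

The $i$th *pair* of negatives is $\pm R^{-i}v_i$. Let $G$ be the remaining $g$ negatives. Place $G$ and $Y^+$ in the open ball of radius $R^{-r}$ about the origin, each along an affine image of the moment curve $(t,t^2,\dots,t^d)$. Along either sequence, the prediction of a halfspace changes at most $d$ times.

When $d=2$, place $G$ on the arc $\{(R^{-r}/2+\delta^2t^2,\ \delta t):|t|\le1\}$, and place $Y^+$ within distance $\delta$ of the origin. As $\delta\to0$, the lines meeting both convex hulls tend to the first axis. So for small $\delta$ we have:

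> $(*)$ A query that splits both $Y^+$ and $G$ contains exactly one point of every pair, and its prediction changes exactly once along $G$.

These properties survive sufficiently small perturbations. Perturb the data into general position, moving each point by less than $R^{-r}$.

**The queries.** Complementing a query negates both $MCC$ and $\widetilde{MCC}$. We may therefore assume that $q$ is $\{\langle u,x\rangle\ge b\}$ or $\{\langle u,x\rangle>b\}$, with $\|u\|=1$ and $b\ge0$. Let $j$ be the largest $i\in\{1,\dots,r\}$ with $2R^{-i}\ge b$, or $0$ if there is none. Then:

- The query misses every pair $i>j$. If $j<r$, it also misses $G$ and $Y^+$.
- If $i<j$ and $|\langle u,v_i\rangle|\ge\eta$, it contains exactly one point of pair $i$, because $\eta R^{-i}-R^{-r}\ge3R^{-j}>b$.

Call the remaining pairs, including pair $j$, *irregular*. There are at most $d$ of them, all with index at most $j$.

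**The coreset.** If $m\ge100dk$, and either $k$ is odd or $d=2$, put $\Delta=m(\tau+\epsilon/k)$ and call this the *coarse case*. Otherwise put $\Delta=m\tau$. Define

$$\ell(i)=\min\{\Delta,\ \epsilon i+\tau\sqrt{im}+\tau^2m\}.$$

Let $c\le1/(2d)$ be a small constant depending on $d$. Divide the data into consecutive blocks as follows, allowing the last block of each sequence to be shorter.

- Among the pairs, a block starting at index $i$ has length $\max(1,\lfloor c\,\ell(i)\rfloor)$.
- Divide each half of $G$ by the same rule, indexing outward from the middle. If $g$ is odd, the middle point is its own block.
- Divide $Y^+$ into blocks of length $\max(1,\lfloor c\tau k\rfloor)$.

Keep the first point or pair of each block, giving each kept point a weight equal to the block's length. A block of length one never causes error.

**The size.** Within a block, $\ell$ grows by a factor of at most two. Indeed, if $\ell(i)<\Delta$ at the start of the block, then $\tau^2m\le\ell(i)$, and the increase is at most $(c\epsilon+\sqrt c)\,\ell(i)$. So each complete block of negatives contributes at least $c/4$ to the sum $\sum_{i\le m}\min(1,1/\ell(i))$ for its sequence. This sum is at most

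$$\min\Big(m,\frac m\Delta\Big)+\min\Big\{\int_0^m\frac{2\,dx}{1+\epsilon x},\ \int_0^m\frac{dx}{\epsilon x+\tau\sqrt{xm}}\Big\}\le\min\Big(m,\frac m\Delta\Big)+2L.$$

The positives add $O(\min(k,1/\tau))$ blocks. The size is therefore always $O(U)$, and it is $O(L+\min(U,k/\epsilon))$ in the coarse case. If $m<100dk$, then $U=O(k)$, so the second bound follows from the first.

It remains to bound the error. The hidden constants below do not depend on $c$.

**The error when $j<r$.** Here $tp=\widetilde{tp}=0$ and $|fp-j|\le d$. Only blocks containing an irregular pair can cause error, and these start at an index at most $j$. If $j=0$ or $c\,\ell(j)<2$, there is no error.

Otherwise $\ell(j)\ge4d$. Since $j\le fp+d$, we also have

$$\ell(j)\le\epsilon\,fp+\tau\sqrt{m\,fp}+2\tau^2m+2d.$$

Absorbing the last term into the left side gives

$$|\widetilde{fp}-fp|\le2dc\,\ell(j)\le8dc\,\big(\epsilon\,fp+\tau\sqrt{m\,fp}+\tau^2m\big).$$

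Use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ when $fp>\tau^2m$, and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ otherwise. This yields

$$\Big|\sqrt{\widetilde{fp}}-\sqrt{fp}\Big|=O(\sqrt c)\big(\epsilon\sqrt{fp}+\tau\sqrt m\big).$$

For small $c$, both counts are at most $3n/4$. By (1), $MCC=-\sqrt{k/m}\,\sqrt{fp/(n-fp)}$. On this range it is $8\sqrt{k/(mn)}$-Lipschitz in $\sqrt{fp}$, and its absolute value is at least $\sqrt{k\,fp/(mn)}$. The error is therefore $O(\sqrt c)(\epsilon|MCC|+\theta)$.

**The error when $j=r$.** Now

$$fp-\frac m2=|G\cap q|-\frac g2+e,\qquad|e|\le d.\tag{7}$$

Hence $fp\in[m/4,3m/4]$ and $P'\in[\frac18,\frac78]$. At most $d$ blocks cause error among the pairs, and likewise in $G$ and in $Y^+$. Thus

$$|\widetilde J-J|\le4dc\,\Delta/m,\qquad|\widetilde{P'}-P'|\le4dc\,\Delta/m.\tag{8}$$

We claim that

$$|\widetilde J-J|=O(c)(\tau+\epsilon|J|).\tag{9}$$

This follows from (8) outside the coarse case, and also whenever $|J|\ge\frac1{10k}$. In the coarse case, (7) gives $|fp/m-\frac12|\le\frac1{4k}$, and there are three possibilities.

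1. If $tp\ne k/2$, then $|J|\ge\frac1{2k}-\frac1{4k}$. This covers every odd $k$.
2. If $tp=k/2$ and $q$ does not split $G$, then $|J|\ge(g/2-d)/m\ge\frac1{10k}$.
3. If $tp=k/2$ and $q$ splits $G$, then $d=2$ and $(*)$ applies. The pairs cause no error, and $e=0$. By (7), the single cut in $G$ is at distance $m|J|$ from the middle. It splits at most one block, whose length is at most $c(\epsilon m|J|+2\tau m)$. The positives add $O(c\tau)$ to the error in $J$.

This proves (9). Since $P'$ is bounded away from $0$ and $1$, and $\Delta/m\le\tau+\epsilon$, equations (1), (8) and (9) give

$$|\widetilde{MCC}-MCC|=O(c)\,\sigma(\tau+\epsilon|J|)=O(c)(\theta+\epsilon|MCC|).$$

Choosing $c$ small enough in terms of $d$ completes the proof. ∎
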